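# THE COST OF FINDING A STATIONARY POINT IN NONLINEAR CHEBYSHEV FITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the maximum norm, or of any finite convex function, of $M$ residuals in $N$ unknowns, when the residuals have bounded and Lipschitz continuous Hessians. Only evaluations are counted, and $M$ is unrestricted. Let the smoothness constants and the initial gap equal one, let $\varepsilon$ be small, and let $N\ge C\log^2(1/\varepsilon)$. We prove that the worst-case number of Jacobian evaluations needed to come within $\varepsilon$ of a point having a subgradient of length at most $\varepsilon$ is $\min\{\varepsilon^{-2},N^{1/2}\varepsilon^{-3/2}\}$, up to a power of $\log(1/\varepsilon)$. If the Hessians can be evaluated at the price of $P$ Jacobians, then $\min\{N,P\}$ replaces $N$ in this bound. It is attained either by a Gauss–Newton method or by a restarted form of the Brown–Dennis method. The lower bound holds for randomized methods and the maximum norm, with a very large $M$. For deterministic methods and a specially constructed convex function it holds with $M$ polynomial in $1/\varepsilon$.

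## 1. Introduction.

Let $F=(f_1,\ldots,f_M)^T$ be twice continuously differentiable on $E^N$, with Jacobian $J_F$ and component Hessians $H_i$. Given a finite convex function $h$ on $E^M$, consider

$$\phi(x)=h(F(x)).$$

The Euclidean norm gives least squares fitting, and the maximum norm gives Chebyshev fitting. Near $x$ one may replace $\phi(x+s)$ by

$$m(s)=h\Big(\big(f_i(x)+\nabla f_i(x)^Ts+\tfrac12 s^TB_is\big)_{i=1}^M\Big).\tag{1}$$

The choice $B_i=H_i(x)$ is of Newton type, and $B_i=0$ is of Gauss–Newton type. For sums of squares with a large residual, Brown and Dennis [2] took a middle course. They kept a separate $B_i$ for every residual, started it by differences, corrected it by a secant formula, and bounded the growth of its error by the distance travelled. Their purpose was to obtain the benefit of second derivatives from first derivatives. We ask how much of that benefit any method can obtain, and we answer the question for Chebyshev fitting.

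Write $H_\lambda=\sum\lambda_iH_i$. We assume that for every vector $\lambda$ which is a subgradient of $h$ at some point, and for all $x,x'$,

$$\|H_\lambda(x)\|\le L_1,\qquad \|H_\lambda(x)-H_\lambda(x')\|\le L_2\|x-x'\|,\qquad \phi(0)-\inf\phi\le\Delta.\tag{H}$$

Unmarked norms are Euclidean or spectral. When $h$ is the maximum norm, the first two conditions just bound each $H_i$. Put $\partial\phi(z)=J_F(z)^T\partial h(F(z))$. We call $x$ *$\varepsilon$-stationary* if it lies within $\varepsilon/L_1$ of a point $z$ at which $\partial\phi(z)$ contains a vector of length at most $\varepsilon$. Up to constants, this is what a short regularized Gauss–Newton step certifies [9].

A method knows $h$ and the constants in (H). It pays $1$ to evaluate $F$ and $J_F$ at a point, and $P$ to obtain these together with all the $H_i$. Here $P$ is a positive integer, or $\infty$ if second derivatives are unavailable. Other computation is free. Set

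$$T=\frac{\Delta L_2^{1/2}}{\varepsilon^{3/2}},\qquad \kappa=\frac{L_1}{(L_2\varepsilon)^{1/2}},\qquad \Gamma=\min\{\kappa,\;P^{1/2},\;N^{1/2}\}.$$

We assume throughout that $1\le\kappa\le T$, which is true for all small $\varepsilon$. Our result is that, for $T\ge C$ and $N\ge C\log^2T$, and with $M$ unrestricted, the worst-case cost of an $\varepsilon$-stationary point for the maximum norm lies between

$$c\,T\Gamma/\log^7T\qquad\text{and}\qquad C\,T\Gamma.\tag{2}$$

The upper bound holds for every $h$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Logarithms are to base two.

Gauss–Newton methods are known to need $O(\varepsilon^{-2})$ evaluations [5], [9]. This is sharp if only the Jacobian is Lipschitz continuous [4], [14]. Models with the exact $H_i$ reduce the count to $O(\varepsilon^{-3/2})$ [11].

For a smooth objective, such as a sum of squares whose own Hessian has the constants $L_1$ and $L_2$, more is known. Reusing one Hessian for $N$ steps gives $O(TN^{1/2}+N)$ gradient evaluations [6], [7]. Acceleration improves this to $TN^{1/3}+N$, apart from logarithms [1]. It also gives the dimension-free bound $O(T\kappa^{1/2})$ [10], which is sharp [15]. Lower bounds for trading gradients against Hessians of a smooth function appear in [13].

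For constrained problems, an $\varepsilon^{-2}$ barrier for deterministic methods in spite of higher smoothness is proved in [16]. The case $\Gamma=\kappa$ of (2) is a statement of that kind. We know of no earlier lower bound of order $TN^{1/2}$ or $TP^{1/2}$. By [1], a smooth objective could not supply one.

The upper bound in (2) combines known ideas, and the lower bound is our contribution. It shows that the acceleration in [1] and [10] does not extend to Chebyshev fitting. It also shows that no update formula, sampling scheme or use of memory improves on the two simple algorithms below by more than a power of a logarithm in the worst case.

The algorithms are stated in §2 and analyzed in §3. The lower bounds occupy §4, and §5 compares the resulting counts.

## 2. Description of the algorithms.

ALGORITHM 2.1. Put $p=\min\{P,N\}$, $\eta=(pL_2\varepsilon)^{1/2}$, $r_0=\varepsilon/(36\eta)$, $a_0=\varepsilon/2$ and $x_0=0$. Step $n$ is as follows.

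(a) Evaluate $F(x_n)$ and $J_F(x_n)$. If $p$ divides $n$, reset the $B_i$. When $P\le N$, reset them to $H_i(x_n)$. Otherwise use the symmetric parts of the forward difference approximations to $H_i(x_n)$ formed from $N$ Jacobians, with increment $r_0N^{-1/2}$.

(b) If $p$ does not divide $n$ and $s=x_n-x_{n-1}\neq0$, apply Powell's update [12] to each residual, as in [2, Algorithm 2.2]. With $e_i=\nabla f_i(x_n)-\nabla f_i(x_{n-1})-B_is$, replace $B_i$ by

$$B_i+\frac{e_is^T+se_i^T}{\|s\|^2}-\frac{(e_i^Ts)\,ss^T}{\|s\|^4}.\tag{3}$$

(c) Let $m_n$ be the model (1) at $x_n$. Let $s_n$ minimize $m_n(s)+a_n\|s\|$ over $\|s\|\le r_n$, and put $x_{n+1}=x_n+s_n$.

(d) If $\|s_n\|>r_n/2$, the step is *long*, and $r$ and $a$ are unchanged. Otherwise it is *short*, and $r_{n+1}=r_n/2$, $a_{n+1}=a_n+9\eta r_n$. After a short step with $r_{n+1}\le\varepsilon/L_1$, return $x_{n+1}$.

ALGORITHM 2.2. Take $\eta=L_1$, keep every $B_i$ equal to zero, and otherwise proceed as above.

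REMARK 2.1. The restart schedule is that of [6], [7]. The term $a_n\|s\|$ plays the part that Ekeland's principle plays in [8]. Step (c) calls for a global minimizer of a model which need not be convex, and we claim nothing about its arithmetic cost.

REMARK 2.2. The analysis uses only the bounded deterioration of (3). It remains valid if the $B_i$ are held fixed between resets.

## 3. Convergence results.

Since (3) is linear in the data, the deterioration estimate of [2] applies to all the combinations $\lambda^TF$ at once. For this reason $M$ does not enter the bounds.

LEMMA 1. *Under* (H), *both algorithms satisfy $|\phi(x_n+s)-m_n(s)|\le\eta\|s\|^2$ for $\|s\|\le r_0$.*

*Proof.* By convexity, $|h(y)-h(y')|$ is at most the supremum of $|\lambda^T(y-y')|$ over the vectors $\lambda$ in (H). It therefore suffices to bound the error in the model of each $\lambda^TF$. For Algorithm 2.2 this error is at most $L_1\|s\|^2/2$.

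For Algorithm 2.1 put $B_\lambda=\sum\lambda_iB_i$. After a reset, $\|B_\lambda-H_\lambda(x_n)\|\le L_2r_0/2$. Let $\bar H$ be the mean of $H_\lambda$ along a step $s$, and let $\Pi=I-ss^T/\|s\|^2$. Formula (3) replaces $B_\lambda-\bar H$ by $\Pi(B_\lambda-\bar H)\Pi$. Since $\bar H$ is within $L_2\|s\|/2$ of $H_\lambda$ at both ends of the step, the error grows by at most $L_2\|s\|$. Hence $\|B_\lambda-H_\lambda(x_n)\|\le pL_2r_0$ for all $n$. By Taylor's theorem the model error is at most $(p/2+1/6)L_2r_0\|s\|^2\le\eta\|s\|^2$. ∎

THEOREM 1. *Assume* (H) *and $1\le\kappa\le T$. Use Algorithm 2.2 if $\Gamma=\kappa$, and Algorithm 2.1 otherwise. Then, for every finite convex $h$ and every $M$, an $\varepsilon$-stationary point is returned at cost at most $CT\Gamma$.*

*Proof.* In either case $\eta=\Gamma(L_2\varepsilon)^{1/2}$, and $a_n\le a_0+18\eta r_0=\varepsilon$. By Lemma 1, a long step taken before the first short step lowers $\phi$ by at least

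$$(\varepsilon/2-\eta r_0)\,r_0/2\ge\varepsilon^2/(180\eta).$$

There are thus at most $180T\Gamma$ such steps.

Suppose that step $n$ is short and that $\|y-x_{n+1}\|\le r_n/2$. Then $\|y-x_n\|\le r_n$. Lemma 1 and the choice of $s_n$ give

$$\phi(y)+a_n\|y-x_{n+1}\|\ge m_n(s_n)-\eta r_n^2\ge\phi(x_{n+1})-2\eta r_n^2.\tag{4}$$

If another step is taken, they also give

$$\phi(x_{n+2})+a_{n+1}\|s_{n+1}\|\le\phi(x_{n+1})+\eta r_n^2/4 .$$

Subtracting (4) with $y=x_{n+2}$ yields $\|s_{n+1}\|\le r_n/4$. So all later steps are short, and the algorithm stops after at most $1+\log\kappa$ short steps.

By (4), the function $\phi(y)+a_{n+1}\|y-x_{n+1}\|$ is larger on the sphere $\|y-x_{n+1}\|=r_{n+1}$ than at its center. It has a local minimizer $z$ inside. At $z$, the directional derivative of $\phi$ along any unit vector $e$ is $\max_{\zeta\in\partial\phi(z)}\zeta^Te\ge-\varepsilon$. Hence the compact convex set $\partial\phi(z)$ meets the ball of radius $\varepsilon$, and the returned point is $\varepsilon$-stationary.

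Finally, the resets in Algorithm 2.1 cost at most $p$ plus the number of steps, and $p=\Gamma^2\le T\Gamma$. ∎

## 4. Lower bounds.

We first construct a function $\psi$ whose stationary points can be reached only by finding a long sequence of unit vectors, called keys, in order. Chains of this sort go back to [4]. Hard functions in few dimensions appear in [3], [13], [17], [18]. We need a chain with the additional structure recorded in Lemma 2.

The Hessian of $\psi$ varies too quickly for our purpose. We therefore represent $\psi$ by residuals whose Hessians vary $R$ times more slowly, where $R$ may be nearly as large as the dimension. The difficulty is that the Jacobian displays the inactive residuals as well as the active ones, and it must not disclose the keys.

**The chain.** Fix an integer $D\ge2$ and a power of two $R$ with $1\le R<2^D$. Put $d=1000(R+D)$. Define lists of scales by

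$$S_0=(1),\qquad S_j=(2^j,\,S_{j-1},\,2^j,\,S_{j-1},\,2^j).$$

The list $S_j$ has $2^{j+2}-3$ entries, with sum $(3j+1)2^j$. Write $S_D=(\rho_1,\ldots,\rho_K)$. Adjacent entries differ by a factor of exactly two.

Call $k$ *fine* if $\rho_k<R$, and *coarse* otherwise. For fine $k$, let $k^\circ$ be the last coarse index before $k$. Then $\rho_{k^\circ}=R$ and $k-k^\circ\le2R-3$.

Let $k^+$ be the first index after $k$ with scale at least $\rho_k$, and put $K^+=\infty$. Define weights by

$$\omega_k=\rho_k+\sum_{l:\;l^+=k}\omega_l .$$

Thus $\omega_k$ is a sum of distinct entries from a run of scales not exceeding $\rho_k$. Such a run lies in one copy of $S_{\log\rho_k}$, so $\rho_k\le\omega_k\le4D\rho_k$.

The variables are a scalar $t$ and vectors $y_r\in E^d$, called registers. There are five registers for each scale, and $\rho(r)$ denotes the scale of register $r$. The dimension of $x=(t,(y_r))$ is $N_0=1+5(D+1)d$. The indices of each scale are assigned to its five registers cyclically, and $r(k)$ is the register of $k$. Given unit vectors $u_1,\ldots,u_K\in E^d$, the *keys*, put

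$$z_k=y_{r(k)}/\rho_k-u_k .$$

Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\rho_k=2^D$ for $k\notin[1,K]$, and define $t_0=0$ and $t_k-t_{k-1}=\rho_k$. With $\sigma_\infty=0$, set

$$\sigma_k(t)=\sigma\Big(\frac{t-t_{k-1}}{t_{k+1}-t_{k-1}}\Big),\qquad A_k=\omega_k(\sigma_k-\sigma_{k^+}),\qquad \chi_k=\sigma_{k-2}-\sigma_{k+2}.$$

Since $\sigma_k\ge\sigma_{k+1}$, the functions $A_k$ and $\chi_k$ are nonnegative. Also $\chi_k=1$ on $[t_{k-1},t_{k+1}]$. The definition of the weights gives

$$\sum_{k=1}^KA_k=\sum_{k=1}^K\rho_k\sigma_k.\tag{5}$$

Each index hands its weight on to $k^+$, after which its register can be used again.

Let $g(s)=1-\sigma((8s-1)/3)$, which falls from $1$ to $0$ on $[1/8,1/2]$. Let $\tilde g(s)=1-\sigma(8s-2)$, which does so on $[1/4,3/8]$. Put $G_1=1$ and, for $k>1$,

$$G_k=g(\|z_k\|)\ \ \text{if $k$ is coarse},\qquad G_k=g(\|z_k\|)\,\tilde g(\|z_{k^\circ}\|)\ \ \text{if $k$ is fine}.$$

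Let $\mathcal N(k)=\{k-1,k,k+1\}\cap[1,K]$, with $(k-1)^\circ$ adjoined when $k$ is coarse and $k-1$ is fine. Define

$$q_k=G_k\Big[A_k(t)+10^{-4}\rho_k\chi_k(t)\sum_{l\in\mathcal N(k)}e^{-\|z_l\|^2}\Big],\qquad Q_r=\sum_{k:\,r(k)=r}q_k,$$

$$\psi=\psi_0-\sum_rQ_r,\qquad \psi_0=\beta(t)+\sum_r\rho(r)\,\pi\big(\|y_r\|/\rho(r)\big).$$

Here $\beta(0)=\pi(0)=0$. The derivative $\beta'$ is $-1/8$ for $t\le t_1/2$ and $1/8$ for $t\ge t_1$. The derivative $\pi'$ is $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Both derivatives are linear in between. So $\psi_0$ is convex, has a $1$-Lipschitz gradient, and does not depend on the keys.

LEMMA 2. *Let $I_k=[t_{k-4},t_{k^++3}]$, with $I_K=[t_{K-4},\infty)$. There are numbers $L=CD\ge1$ and $\alpha=c/D\le1/10$ such that the following hold for all keys.*

(i) *The term $q_k$ vanishes for $t\notin I_k$. It depends on at most four keys, all among $u_1,\ldots,u_{k+1}$. The intervals $I_k$ of one register $r$ are at least $\rho(r)/16$ apart.*

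(ii) *$0\le Q_r\le L\rho(r)$, and each $q_k$ and each $Q_r$ has an $L$-Lipschitz gradient.*

(iii) *$\psi(0)-\inf\psi\le CD2^D$. Also $x^T\nabla\psi(x)\ge\|x\|/10$ for all large $\|x\|$, uniformly in the keys.*

(iv) *$\|\nabla\psi(x)\|\ge\alpha$ wherever $G_K(x)=0$.*

*Proof.* The first two statements in (i) follow from the definitions. Let $l_0<\cdots<l_5$ be successive indices of one scale. Then $l_0^+\le l_1\le l_5-8$. So $I_{l_0}$ and $I_{l_5}$ are separated by at least $\rho_{l_5-4}\ge\rho_{l_5}/16$.

The term $q_k$ is at most $CD\rho_k$, and each of its factors varies on a length scale of at least $c\rho_k$. Its gradient therefore has Lipschitz constant $CD/\rho_k$. With (i), this proves (ii).

For (iii), note that $\sum Q_r\le10L2^D$ and $\inf\psi_0\ge-2^D$. Also $x^T\nabla q_k$ is bounded, while $x^T\nabla\psi_0-\|x\|/8$ is bounded below.

To prove (iv), suppose that $G_K(x)=0$ and $\|\nabla\psi(x)\|<\alpha$. The vector $z_l$ occurs in $q_l$ and in the exponentials of $q_{l\pm1}$. If $l=k^\circ$ for some $k$, it also occurs in the $q_k$ with $l<k<l^+$, for which $k^+\le l^+$, and in an exponential of $q_{l^+}$. All these occurrences are confined to $t\in I_l$.

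For $t\in I_l$, then, the $q_k$ depend on register $r(l)$ only through $\|z_l\|$. Their factors are nonnegative and nonincreasing in $\|z_l\|$. Differentiate $\psi$ in this register along $z_l/\|z_l\|$. Every summand of every $-q_k$ makes a nonnegative contribution. So does $\psi_0$, since the cosine of the angle between $y_{r(l)}$ and $z_l$ is at least $1/3$ when $\|y_{r(l)}\|\ge2\rho_l$. Each contribution is therefore less than $\alpha$. If the constant in $\alpha$ is small enough, two facts follow.

(a) *If $t\in[t_{k-1},t_{k+1}]$ and $G_k\ge1/(1200D)$, then $\|z_l\|\le1/8$ for all $l\in\mathcal N(k)$.* Indeed $\rho_l\le2\rho_k$, so for $1/8<\|z_l\|\le4$ the exponential in $q_k$ contributes at least $c/D$. For $\|z_l\|>4$, the function $\psi_0$ contributes at least $1/3$.

(b) *If $k$ is fine, $t\in[t_{k-1},t_{k+1}]$ and $G_k>0$, then $\tilde g(\|z_{k^\circ}\|)=1$.* Put $l=k^\circ$. Then $l\ne1$, $l^+\ge l+2$ and $t\in[t_l,t_{l^+}]$. Hence $A_l(t)\ge\rho_l\sigma(1/3)\ge\rho_l/4$. On $[1/4,3/8]$ we have $|g'|>3$, so for such values of $\|z_l\|$ the summand $-G_lA_l$ would contribute more than $3/4$. Since $G_k>0$, it follows that $\|z_l\|<1/4$.

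Now differentiate in $t$. At most two of the $\sigma_j'$ are nonzero, and $\rho_k\sigma_{k\pm2}'\le6$. The terms containing a $\chi_k'$ thus total at most $96\cdot10^{-4}$, and

$$\Big|\partial_t\psi-\beta'+\sum_lG_lA_l'\Big|\le1/100.\tag{6}$$

Because $\sigma'\ge5/6$ on $[1/6,5/6]$, we have $\rho_k\sigma_k'\ge1/4$ on the first half of $[t_k,t_{k+1}]$. Likewise $\rho_{k+1}\sigma_{k+1}'\ge1/4$ on the second half. We show that $|\partial_t\psi|>1/10$ in every case, which is a contradiction.

If $t\le t_1$, the sum in (6) is $\rho_1\sigma_1'$, and $\beta'-\rho_1\sigma_1'\le-1/8$. If $t\ge t_K$, the sum is nonpositive because $G_K=0$, and $\beta'=1/8$.

Let $t\in[t_k,t_{k+1}]$ with $1\le k<K$. Then $\beta'=1/8$ and $A_l'\le0$ for $l\ne k,k+1$. Also $A_k',A_{k+1}'\le6D$. If $G_k$ and $G_{k+1}$ are both less than $1/(1200D)$, the sum is at most $1/100$, and $\partial_t\psi>1/10$.

Otherwise (a) applies to some $j\in\{k,k+1\}$, and gives $g(\|z_k\|)=g(\|z_{k+1}\|)=1$. Any factor $\tilde g$ in $G_k$ or $G_{k+1}$ also equals $1$. If $j$ is fine this follows from (b), since adjacent fine indices have the same $k^\circ$. If $j$ is coarse it follows from (a), since the index appearing in that factor belongs to $\mathcal N(j)$. Hence $G_k=G_{k+1}=1$. By (5), the sum in (6) is at least $\sum_lA_l'\ge1/4$, and $\partial_t\psi<-1/10$. ∎

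**Blind queries.** We record each evaluation of the Hessians as $2R$ consecutive queries at the same point, the Hessians being delivered with the last of them. The output of the method is recorded as a further query. A run is then a sequence $x_1,x_2,\ldots$.

For $l>j$ define a subspace $V_{j,l}$ of $E^d$. If $l$ is coarse, it is spanned by register $r(l)$ of $x_j$. If $l$ is fine, it is spanned by register $r(l)$ of the points $x_{l^\circ},\ldots,x_j$, and it is zero when $j<l^\circ$. In both cases its dimension is at most $2R$. Call $x_j$ *blind* if, for every $l>j$, the projection of $u_l$ on $V_{j,l}$ has length at most $1/2$.

LEMMA 3. *Let $x_1,\ldots,x_i$ be blind, and let $1\le i<l\le K$.*

(i) *If $l$ is coarse, then $\|z_l\|>3/4$ at each of these points.*

(ii) *If $l$ is fine, let $e_l$ be the normalized component of $u_l$ orthogonal to $V_{i,l}$. Then $e_l^Ty_{r(l)}\ge\rho_l/4$ wherever $G_l>0$. Each of $x_1,\ldots,x_i$ satisfies $\|z_{l^\circ}\|>3/4$ or $e_l^Ty_{r(l)}=0$. The first alternative holds at every point whose Hessians have been delivered.*

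*Proof.* The distance from $u_l$ to $V_{j,l}$ is at least $\sqrt3/2$, which gives (i). In (ii), $e_l^Tu_l\ge\sqrt3/2$, and $G_l>0$ implies $\|z_l\|<1/2$. This proves the first claim. For $j<l^\circ$, blindness of $x_j$ gives $\|z_{l^\circ}\|>3/4$ as in (i). For $l^\circ\le j\le i$, register $r(l)$ of $x_j$ lies in $V_{i,l}$. A point whose Hessians have been delivered also occurs with an index at most $i-2R+1<l^\circ$. ∎

The next lemma allows one small function to be concealed among many large ones. Its proof is the usual second moment argument for a likelihood ratio.

LEMMA 4. *Let $U$ be the unit ball of a finite-dimensional Euclidean space $\mathcal E$, and let $\mathcal W\subset\mathcal E$ be compact and nonempty. Let $\nu$ and $\mu$ be the uniform densities on $U$ and on $\mathcal W+U$, and put $Z=\operatorname{vol}(\mathcal W+U)/\operatorname{vol}U$.*

*For a bounded number of rounds, an observer chooses a linear functional, in the light of earlier answers, and is told its values at $\theta_1,\ldots,\theta_m\in\mathcal E$. Suppose that in every run the chosen functionals have a common zero in $\mathcal W$. In one experiment the $\theta_j$ are independent with density $\mu$. In another, one of them, chosen uniformly, has density $\nu$ instead. Then the two laws of the observer's record differ by at most $(Z/m)^{1/2}$ in total variation.*

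*Proof.* By Gram–Schmidt, discarding dependent functionals, we may assume that the functionals of each run are orthonormal. A record $\tau$ determines these functionals. Let $a_j$ be the vector of answers concerning $\theta_j$. For a density $f$ on $\mathcal E$, let $f^\tau$ be its marginal density along the functionals of $\tau$.

Suppose that the $\theta_j$ are independent with densities $f_j$. Conditioning on earlier answers leaves them independent. By induction on the rounds, the complete records of each length therefore have Lebesgue density $\prod_jf_j^\tau(a_j)$.

Let $w\in\mathcal W$ be a common zero of the functionals. Translating $\nu$ by $w$ does not change $\nu^\tau$, and the translate is at most $Z\mu$. Hence $Y_j=\nu^\tau(a_j)/\mu^\tau(a_j)\le Z$.

The likelihood ratio of the second experiment to the first is $m^{-1}\sum Y_j$. In the first experiment $\mathbb E Y_j=1$, and $\mathbb E Y_jY_k=1$ for $j\ne k$. This is because each expectation is the total mass of the law of the record when the indicated vectors have density $\nu$. Also $\mathbb E Y_j^2\le Z$. The likelihood ratio thus has variance at most $Z/m$, and the Cauchy–Schwarz inequality finishes the proof. ∎

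THEOREM 2. *There are absolute constants $c,C$ with the following property. Let $1\le\kappa\le T$, $T\ge C$ and $N\ge C\log^2T$. There is an $M$ such that, for $h$ the maximum norm on $E^M$, every randomized method whose cost never exceeds*

$$c\,T\Gamma/\log^7T$$

*returns an $\varepsilon$-stationary point with probability at most $1/4$ on some $F$ satisfying* (H).

*Proof.* As usual, the rules of the method are taken to be measurable and defined for all answers. We work first in $E^{N_0}$, and rescale at the end. The keys are drawn independently and uniformly from $\{\pm d^{-1/2}\}^d$.

*Step 1. The residuals.* Put $f_0(x)=2000DL(\|x\|^2-X^2)$. By Lemma 2 we can choose $X$ so large that, for all keys:

- $f_0<\psi$ when $\|x\|\le X/2+1$;
- $f_0>\psi$ when $\|x\|\ge2X$;
- $x^T\nabla\psi$ and $x^T\nabla f_0$ are at least $\|x\|/10$ when $\|x\|\ge X/2$.

Let $\delta\le1/R$ be small, and let $\mathcal V$ be a finite $\delta$-net of the ball $\|x\|\le2X$.

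A *slot* consists of a register $r$, a point $v\in\mathcal V$ and a pair $(a,b)$. The pair is either $(0,0)$ or the value of $(Q_r(v),\nabla Q_r(v))$ for some choice of the keys. There are finitely many slots, and their list does not depend on the keys drawn. With $\rho=\rho(r)$, attach to the slot the paraboloid

$$\xi(x)=-a-b^T(x-v)-128L\|x-v\|^2 .$$

Let $Q$ be the function that supplied $(a,b)$, with $Q=0$ for the zero pair. Lemma 2(ii) gives $\xi\le-Q-64L\|x-v\|^2$. Consequently

$$\xi\le0\ \text{ everywhere},\qquad \xi(x)\le-L\rho\ \text{ for }\|x-v\|\ge\rho/8.\tag{7}$$

Fix a smooth radial function $\Omega$ with values in $[0,1]$, equal to $1$ on the ball of radius $1/8$ and to $0$ outside the ball of radius $1/4$. Put $R'=\max\{R,\rho\}$. Let $\mathcal E$ be the space of products of $\Omega((x-v)/R')$ with polynomials of degree at most two. Let $\mathcal W\subset\mathcal E$ consist of the functions

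$$w(x)=\frac{64L}{\rho}\,\ell(x)^2\,\Omega\Big(\frac{x-v}{R'}\Big),\qquad \ell\text{ affine},\quad \ell(v)=\rho/4,\quad\|\nabla\ell\|\le1 .$$

Each $w$ is nonnegative, and $w\ge L\rho$ for $\|x-v\|\le\rho/8$. Since $|\ell|\le R'/2$ on its support, its second and third derivatives have norms at most $CL$ and $CL/R$. Give $\mathcal E$ a Euclidean norm whose unit ball $U$ consists of functions bounded by $\delta$ together with their first three derivatives.

*Mark* a slot if $(a,b)=(Q_r(v),\nabla Q_r(v))$ for the keys drawn. Independently for each slot, draw $\theta_1,\ldots,\theta_m$ as in Lemma 4. Use the second experiment if the slot is marked, and the first if it is not. The functions $\xi-\theta_j$ are called *candidates* for register $r$.

The residuals are $f_0$ and all sums consisting of one tangent plane of $\psi_0$ at a point of $\mathcal V$ and one candidate for each register. Their number $M$ is fixed. Their Hessians are bounded by $CD^2$ and have Lipschitz constant $CD^2/R$.

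*Step 2. Their maximum.* If $\theta_j\in\mathcal W+U$, then (7) gives $\xi-\theta_j\le-L\rho+\delta\le-Q_r+\delta$. Every other candidate belongs to a marked slot and has $|\theta_j|\le\delta$. It too is at most $-Q_r+\delta$, and within distance $\delta$ of its point $v$ it is at least $-Q_r-CL\delta$. There is such a candidate for every $r$ and $v$. With $\phi=\max_if_i$ and $\hat\psi=\max\{\psi,f_0\}$, it follows that

$$|\phi-\hat\psi|\le CD^2\delta\quad\text{on }E^{N_0}.$$

Suppose that $G_K(z)=0$ and $\zeta\in\partial\phi(z)$. Take $e=-z/\|z\|$ if $\|z\|\ge X/2$, and $e=-\nabla\psi(z)/\|\nabla\psi(z)\|$ otherwise. For $0\le\tau\le1$, Lemma 2(iv) and the choice of $X$ give

$$\hat\psi(z+\tau e)\le\hat\psi(z)-\alpha\tau+CD^2\tau^2 .$$

The bound on the Hessians gives

$$\phi(z+\tau e)\ge\phi(z)-\|\zeta\|\tau-CD^2\tau^2 .$$

Take $\tau$ to be a small multiple of $\alpha/D^2$, and then take $\delta$ small enough. We obtain

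$$\phi(0)-\inf\phi\le CD2^D,\qquad \|\zeta\|\ge\alpha/2\ \text{ for all }\zeta\in\partial\phi(z)\text{ whenever }G_K(z)=0.\tag{8}$$

The sums $f_0+f_i$ have a common lower bound, independent of all random choices, because the quadratic term of $f_0$ dominates. After one large constant is added to every residual, $\max_if_i=\|F\|_\infty$. Thus (8) holds for the maximum norm.

*Step 3. The queries remain blind.* Fix the random seed of the method. For $0\le i\le K-2$, let $\mathcal B_i$ be the event that $x_1,\ldots,x_i$ are blind and $x_{i+1}$ is not.

Consider a truncated experiment, in which the slots are marked using only the terms $q_1,\ldots,q_i$ of the $Q_r$. By Lemma 2(i), the points $x_1,\ldots,x_{i+1}$ are then independent of the keys $u_l$ with $l>i+1$. The unit sphere of $V_{i+1,l}$ has a $1/2$-net of at most $5^{2R}$ points. If the projection of $u_l$ is longer than $1/2$, some point of the net has inner product greater than $1/4$ with $u_l$. By Hoeffding's inequality, $\mathcal B_i$ has probability at most

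$$K\,5^{2R}e^{-d/32}\le1/(8K)$$

in the truncated experiment.

To compare this with the true experiment, fix the keys. Let the method receive at most $i$ answers, and halt it before answering any query that is not blind. This halted run decides $\mathcal B_i$. For $i=0$ there is nothing to compare, so let $i\ge1$.

The two markings differ only at slots with $r=r(l)$ and $G_l(v)>0$ for some $l>i$. Indeed, a nonnegative $q_l$ has zero gradient wherever it vanishes. Change these marks one at a time, each time conditioning on the draws in all other slots. About the slot being changed, the method learns only the values and derivatives of $\theta_1,\ldots,\theta_m$ at the answered queries. These are linear functionals on $\mathcal E$.

They have a common zero in $\mathcal W$. If $l$ is coarse, then $\|z_l(v)\|<1/2$. Lemma 3(i) places every answered query farther than $\rho_l/4$ from $v$, so every $w\in\mathcal W$ serves.

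If $l$ is fine, let $\ell$ be the multiple of $e_l^Ty_{r(l)}$ with $\ell(v)=\rho_l/4$. By Lemma 3(ii), $\|\nabla\ell\|\le1$. Since $\|z_{l^\circ}(v)\|<1/2$, each answered query either is farther than $R/4$ from $v$ or is a zero of $\ell$. So $w$ and $\nabla w$ vanish at all of them. The points whose Hessians were delivered are of the first kind, and $w$ vanishes near them.

Lemma 4 therefore applies to each change. There are finitely many slots, so we may choose $m$, independently of the method, to make the total change in probability at most $1/(8K)$. Summing over $i$, we find that $x_1,\ldots,x_{K-1}$ are all blind with probability at least $3/4$.

Assume $R\le P$. A method of cost at most $2^D$ then has its output among the first $2^{D+1}+1\le K-1$ queries. If these are blind, Lemma 3(i) shows that $G_K=0$ throughout the ball of radius $1/4$ about the output. By averaging, there is one $F$ for which this happens with probability at least $3/4$ over the seed.

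*Step 4. Scaling.* Replace $F(x)$ by $(4\varepsilon\gamma/\alpha)F(x/\gamma)$, where

$$\gamma=C_1D^3\max\Big\{\frac{\varepsilon}{L_1},\ \Big(\frac{\varepsilon}{D^3RL_2}\Big)^{1/2}\Big\}.$$

The Hessians are now bounded by $CD^3\varepsilon/\gamma$ and have Lipschitz constant $CD^3\varepsilon/(R\gamma^2)$. For a large absolute $C_1$, these numbers are at most $L_1$ and $L_2$, and $\varepsilon/L_1\le\gamma/4$. The lower bound $\alpha/2$ in (8) becomes $2\varepsilon$. So the output described in Step 3 is not $\varepsilon$-stationary. The gap is at most $CD^22^D\varepsilon\gamma$, and this is at most $\Delta$ provided that

$$CD^5\,2^D\le T\min\{\kappa,\ (D^3R)^{1/2}\}.\tag{9}$$

Let $D$ be the largest integer with $2^D\le c_1T\Gamma/\log^7T$, where $c_1$ is a small absolute constant. For large $T$ we have $2\le D\le2\log T$. Let $R$ be the largest power of two not exceeding

$$\max\big\{1,\ \min\{2^{D-1},\ \Gamma^2/(2\cdot10^4D)\}\big\}.$$

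Since $\Gamma^2\le\min\{P,N\}$ and $N\ge C\log^2T$, we have $R\le P$ and $N_0\le N$. We let $F$ ignore the remaining variables.

Either $(D^3R)^{1/2}\ge c\Gamma$ or $R=2^{D-1}$. For small $c_1$, the left side of (9) is at most $T\kappa$, and in the first case it is also at most $T(D^3R)^{1/2}$. In the second case the latter inequality reads $CD^72^D\le T^2$, which holds because $\Gamma\le T$. Thus (9) is satisfied. Since $2^D>c_1T\Gamma/(2\log^7T)$, the theorem follows. ∎

The number $M$ in this proof is enormous. Against deterministic methods a polynomial number suffices, if we may choose $h$.

THEOREM 3. *Under the hypotheses of Theorem 2 there are an $M\le T^C$ and a finite convex $h$ on $E^M$ such that every deterministic method of cost at most $c\,T\Gamma/\log^7T$ fails to return an $\varepsilon$-stationary point on some $F$ satisfying* (H).

*Proof.* Keep $D$ and $R$ as above. By Hoeffding's inequality, $E^d$ contains $8K$ unit vectors whose pairwise inner products are at most $1/8$ in modulus. If $n$ of them have projections longer than $1/2$ on one line, then summing them with suitable signs gives $n^2/4<n+n(n-1)/8$. Hence $n<7$. Let $\mathcal U$ consist of these vectors and the coordinate vectors.

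Pad the run to $K-1$ queries. Fix $u_1\in\mathcal U$, and choose $u_l\in\mathcal U$ after seeing $x_{l-1}$ but before answering it. For coarse $l$, the lines $V_{j,l}$ with $j<l$ exclude fewer than $7K$ of the $8K$ vectors. For fine $l$, all the $V_{j,l}$ lie in $V_{l-1,l}$, on which some coordinate vector has squared projection at most $2R/d$. So the keys can be chosen to make every query blind.

Let $\tilde\Omega$ be a smooth radial cutoff, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the ball of radius $3/4$. Put $w_1=L\rho_1$, and $w_l=L\rho_l\tilde\Omega(z_l)$ for coarse $l>1$. For fine $l$, take $e_l$ from Lemma 3 with $i=l-1$, and put

$$w_l=\frac{16L}{\rho_l}\,(e_l^Ty_{r(l)})^2\;\tilde\Omega(z_{l^\circ})\;\tilde\Omega\Big(\frac{y_{r(l)}}{3R}\Big).$$

Then $w_l\ge q_l$, and the second and third derivatives of $w_l$ are bounded by $CL$ and $CL/R$. By Lemma 3, $w_l$ and every derivative of it that is requested vanish at the first $l-1$ queries.

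For each $l$, let $u'$ range over the assignments from $\mathcal U$ to the at most four keys on which $q_l$ depends. Write $q_l^{u'}$ for the resulting function. Put $f_{l,u'}=0$ for the true assignment, and $f_{l,u'}=w_l$ for all others. Define

$$F(x)=\big(x,\ \|x\|^2,\ (f_{l,u'}(x))\big).$$

The answer to $x_i$ depends only on $w_1,\ldots,w_i$ and $u_1,\ldots,u_{i+1}$. These have been chosen by then, so the answers are consistent with the final $F$. Moreover $M\le N_0+1+K(d+8K)^4\le T^C$.

For each register, divide the $t$-axis into intervals $I_l'\supset I_l$ by cutting at the midpoints of the gaps in Lemma 2(i). Put

$$\xi_{l,u'}=-q_l^{u'}-1024L\operatorname{dist}(t,I_l')^2 .$$

If $t$ lies in another interval $I_k$ of the same register $r$, then $\xi_{l,u'}\le-L\rho(r)\le-Q_r$. Otherwise $Q_r=q_l$, and $\xi_{l,u'}-f_{l,u'}\le-q_l$. Equality holds for the true assignment when $t\in I_l'$. Therefore $h(F(x))=\psi(x)$, where

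$$h\big(x,s,(v_{l,u'})\big)=\psi_0(x)+\sum_r\ \max_{r(l)=r,\ u'}\Big[\xi_{l,u'}(x)+C_2L\big(\|x\|^2-s\big)-v_{l,u'}\Big].$$

This $h$ does not depend on the keys, and it is convex for a large absolute $C_2$. In any subgradient of $h$, the entry for $s$ is $-5(D+1)C_2L$. The entries for the $v_{l,u'}$ of one register are nonpositive and sum to $-1$. So $H_\lambda$ is bounded by $CD^2$ and has Lipschitz constant $CD^2/R$.

Since $\phi=\psi$, Lemma 2 gives (8). The output is blind, so $G_K=0$ within distance $1/4$ of it. Step 4 completes the proof, with $h(y)$ replaced by $Ah(y/A)$ for $A=4\varepsilon\gamma/\alpha$. ∎

REMARK 4.1. The proofs show where the dimension enters. Values and gradients at $R$ points do not detect the square of an affine function which vanishes at those points. Such a function exists as long as $R$ is below the dimension. Cutting it off at distance $R$ costs a third derivative of order $1/R$, and after scaling this becomes the factor $R^{1/2}$ in the cost.

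## 5. Comparison of the bounds.

*Example 5.1.* Take $L_1=L_2=\Delta=1$ and $P=\infty$, with $\varepsilon$ small and $N\ge C\log^2(1/\varepsilon)$. The Table lists numbers of first derivative evaluations, with constants and logarithms omitted.

**TABLE**

| Problem and method | Evaluations |
|---|---|
| Any $h$, Algorithm 2.2 | at most $\varepsilon^{-2}$ |
| Any $h$, Hessians differenced at every step | at most $N\varepsilon^{-3/2}$ |
| Any $h$, Algorithm 2.1 (for $N\le1/\varepsilon$) | at most $N^{1/2}\varepsilon^{-3/2}$ |
| Maximum norm, $M$ unrestricted, any method | at least $\min\{\varepsilon^{-2},N^{1/2}\varepsilon^{-3/2}\}$ |
| Smooth objective [1], [10] | at most $\min\{\varepsilon^{-7/4},N^{1/3}\varepsilon^{-3/2}\}$ |

When $N$ is about $\varepsilon^{-1/2}$, the first two rows both give $\varepsilon^{-2}$. The restarted Brown–Dennis method gives $\varepsilon^{-7/4}$, and for Chebyshev fitting this exponent cannot be lowered. A smooth objective in the same dimension needs only $\varepsilon^{-5/3}$. Once $N\ge1/\varepsilon$, no first derivative method has a better worst-case exponent for Chebyshev fitting than Gauss–Newton.

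REMARK 5.1. The lower bounds concern the notion of stationarity defined in §1. They do not cover tests that tolerate a large complementarity error. Nor do they settle the cost for fixed $M$, for the maximum norm with polynomially many residuals, or for the $\ell_1$ norm.
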